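\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ind}{\mathbf 1}

\title{Exact Parallel Sampling in a Constant Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion sampler draws the coordinates of each round independently. With exact conditionals and a fixed number of rounds, its output divergence can grow linearly with the dimension. We show that, for targets with decaying correlations, a change of predictor removes this error completely. The output of the standard sampler then \emph{equals} the target, after a number of rounds that does not depend on the dimension. No remasking, rejection or auxiliary random input is used. The result covers Markov chains and hidden Markov models whose probabilities are bounded below, and lattice fields with uniform spatial mixing, with no weak-coupling assumption. The correcting kernels have bounded influence, and on a quadratic schedule with $T$ rounds they cost $O(1/T^2)$ per coordinate in conditional calibration. For the Ising model on $\mathbb Z^D$ the range is sharp: exact sampling with bounded influence in boundedly many rounds is possible if and only if $\beta<\beta_c$. Below an absolute coupling threshold, two rounds suffice for every pairwise model on every graph.
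\end{abstract}

\noindent\textbf{Keywords:} parallel sampling, masked diffusion models, exact sampling, randomized schedules, spatial mixing

\section{Introduction}
Masked diffusion models generate a vector of $d$ symbols in $T$ rounds \citep{d3pm,mdlm,md4}. Each coordinate is assigned a random round, and the coordinates of one round are drawn independently given those already revealed. Dependence inside a round is lost, and the loss accumulates over the vector. Consider $d/2$ independent pairs of fair signs, each with correlation $a$. The two members of a pair fall in different rounds with probability $c_2\le1-1/T$. Exact conditionals return the correlation $c_2a$, so the output divergence is at least $a^2d/(4T^2)$ by Pinsker's inequality.

Most analyses keep the conditionals and choose the schedule \citep{licai,chen,lavenant,wen}. \citet{retention} keep the schedule and change the predictor. They show that a random schedule transmits each interaction with a certain probability, its retention, and that a predictor can compensate by amplifying the interaction. For a fixed system at distance $\epsilon$ from a product law, this lowers the output divergence from order $\epsilon^2$ to order $\epsilon^4$. Their guarantee holds in a radius that shrinks with $d$, and they leave the regime beyond weak dependence open. Long sequences with dependence of fixed strength lie in that regime. The question there is whether a better predictor only reduces the error per coordinate, or whether it can eliminate the error.

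In this paper we show that it can eliminate the error. Theorem~\ref{thm:main} constructs kernels whose output law is exactly the target. The number of rounds depends on one regularity parameter of the target and not on $d$. The construction carries the sampler through a path of noisy versions of the target, and each round solves a triangular differential equation. The main work is to prove that the solution consists of positive probabilities, uniformly in the dimension.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Exact sampling in boundedly many rounds.} Every regular target is the exact output of kernels with bounded influence and small calibration loss (Theorem~\ref{thm:main} and Corollary~\ref{cor:schedules}).
\item \textbf{Strong dependence and a sharp threshold.} Spatial mixing implies regularity, and the kernels are then exponentially local (Proposition~\ref{prop:mixing}). This covers positive Markov and hidden Markov sequences (Corollary~\ref{cor:hmm}). For the Ising model the conclusion holds precisely above the critical temperature (Theorem~\ref{thm:ising}).
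\item \textbf{Two rounds at weak coupling.} Two rounds are exact within a dimension-free coupling radius (Proposition~\ref{prop:weak}). In the local model, the same kernels have the optimal calibration cost of \citet{retention} and zero output error (Corollary~\ref{cor:local}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:setup} defines the sampler and regularity, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:targets} treats sequences and lattice fields, Section~\ref{sec:two} treats two rounds and shared kernels, and Section~\ref{sec:discussion} discusses the scope of the results. The appendices contain the longer proofs.

\subsection{Related work}
The closest work is \citet{retention}, from which we take the calibration loss and the idea of compensating for ties through the predictor. For deterministic rules, \citet{wen} identify the error with the conditional total correlation that is discarded. \citet{tsui} show that, for a nondegenerate Markov field, a schedule that discards none needs as many rounds as the treedepth of the graph. This is $\lceil\log_2(d+1)\rceil$ on a chain and order $\sqrt d$ on a square grid. Our samplers are exact on both graphs in $O(1)$ rounds, because errors cancel between schedules. \citet{li} obtain exponentially small error in three rounds for a constructed target with a matching library of schedules. \citet{wu} obtains fixed accuracy in $O(\log\log d)$ rounds for fixed-count and exchangeable examples. \citet{feng} prove a linear lower bound for one hidden Markov language, under the assumption that the predictor is close to the true conditionals. Mixture denoisers and stochastic mask tokens \citep{di4c,imdm} give the coordinates of a round a common random input, as do codings of Gibbs fields by independent variables \citep{bergsteif}. Our sampler has no such input.

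Several of our tools are classical. Solving a nonlinear matching problem along a path of measures goes back to \citet{moser}. The a priori bound is a majorant argument of Cauchy--Kovalevskaya type, and \citet{brydges} control cluster expansions by a first-order differential equation in a similar way. Our regularity condition is a form of the complete analyticity of \citet{ds}. Its verification adapts the recursion over spheres of \citet{anand} and the telescoping products of \citet{weitz} and \citet{gk}. The mixing estimate for the Ising model is due to \citet{dss}.

\section{Parallel sampling with independent reveal times}\label{sec:setup}
Let $p$ be a full-support law on a finite product $\prod_{j=1}^d\mathcal X_j$. Write $\mu_j$ for its marginals and $\mu$ for their product. A \emph{schedule} is a sequence $0=\alpha_0<\alpha_1<\dots<\alpha_T=1$, with increments $h_t=\alpha_t-\alpha_{t-1}$. Each coordinate independently receives the label $t$ with probability $h_t$, and $C_t$ is the set of coordinates with label at most $t$. In round $t$, each $j\in C_t\setminus C_{t-1}$ is drawn independently from a kernel
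\[
 K^t_j(\,\cdot\mid x_{C},C),\qquad C=C_{t-1}.
\]
Values are never revised, and $q_K$ denotes the law of the completed vector. This is the usual masked diffusion sampler with a time-conditioned predictor. A kernel sees neither the other members of its batch nor the order in which $C$ was revealed. We call kernels \emph{shared} if they do not depend on $t$.

The \emph{calibration loss} and the \emph{influence} of $K$ are
\begin{align*}
 \calC_p(K)&=\sum_{t}\sum_j h_t\,\E\,\KL\bigl(p(X_j\in\cdot\mid X_C)\,\big\|\,K^t_j(\cdot\mid X_C,C)\bigr),\\
 \Inf(K)&=\max_{t,\,x,\,C,\,i\notin C}\ \sum_{j\notin C\cup i}
 \TV\bigl(K^t_j(\cdot\mid x_{C\cup i},C\cup i),\,K^t_j(\cdot\mid x_C,C)\bigr).
\end{align*}
In the first line $X\sim p$, and $C$ contains each $i\ne j$ independently with probability $\alpha_{t-1}$. Thus $\calC_p(K)$ is the excess of the average path negative log-likelihood over that of the exact conditionals.

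\paragraph{Set functions.}
For a function $F$ on subsets of $[d]$, put $\norm F=\max_C|F(C)|$ and
\[
 \nabla_iF(C)=F(C\cup i)-F(C\setminus i),\qquad \nabla_S=\prod_{i\in S}\nabla_i .
\]
For a family $F=(F_j)_{j\in[d]}$, put $I_0(F)=\max_j\norm{F_j}$ and, for $n\ge1$,
\[
 I_n(F)=\max\Bigl\{\max_j\sum_{|S|=n}\norm{\nabla_SF_j},\ \
 \max_i\frac1n\sum_j\sum_{|S|=n,\ S\ni i}\norm{\nabla_SF_j}\Bigr\}.
\]
Each $I_n$ is a seminorm. It bounds the order-$n$ effects received by one coordinate and those exerted by one coordinate.

\paragraph{Noisy conditionals.}
For $\lambda\in[0,1]$, let $p^\lambda$ be the law obtained from $X\sim p$ by keeping each coordinate independently with probability $\lambda$ and otherwise redrawing it from its marginal. Fix a vector $x$, which we suppress from the notation, and put $\xi_i=\ind\{X_i=x_i\}/\mu_i(x_i)$. Define
\begin{equation}
 Z_\lambda(C)=\E\prod_{i\in C}(1-\lambda+\lambda\xi_i),\qquad
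 \varphi^\lambda_j(C)=\frac{\E\bigl[\xi_j\prod_{i\in C\setminus j}(1-\lambda+\lambda\xi_i)\bigr]}{Z_\lambda(C\setminus j)}.
 \label{eq:phi}
\end{equation}
Then $p^\lambda(x_C)=\mu(x_C)Z_\lambda(C)$. The product $\mu_j(x_j)\varphi_j^\lambda(C)$ is the posterior probability of $X_j=x_j$ given the noisy observations $x_{C\setminus j}$. At $\lambda=1$ it is the exact conditional.

\begin{assumption}[$L$-regular target]\label{as:regular}
There is $L>0$ such that, with $\Lambda=1+L$, for every $x$ and $\lambda\in[0,1]$,
\[
 \varphi^\lambda_j\ge1/\Lambda\quad(j\in[d]),\qquad I_n(\varphi^\lambda)\le L^n\quad(n\ge1).
\]
\end{assumption}
Since $\varphi_j^\lambda(\varnothing)=1$, the assumption gives $|\varphi_j^\lambda-1|\le L$. The constant $L$ need not be small. Every full-support law is regular for some $L$, and Sections~\ref{sec:targets} and~\ref{sec:two} give families for which $L$ does not depend on $d$.

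\section{Exact sampling and its calibration cost}\label{sec:main}
Put
\[
 \kappa=\min\bigl\{1,\ 10^{-4}/(L\Lambda^3)\bigr\}.
\]
\begin{assumption}[Gradual schedule]\label{as:schedule}
There is a round $1\le t_0<T$ such that $\alpha_*=\alpha_{t_0}$ satisfies $\alpha_*/(1-\alpha_*)\le\kappa$, and $h_t/\alpha_{t-1}\le\kappa$ for all $t>t_0$.
\end{assumption}

\begin{theorem}[Exact parallel sampling]\label{thm:main}
Under Assumptions~\ref{as:regular} and~\ref{as:schedule}, there are kernels $K$ with the following properties.

\textup{(i)} \emph{Exactness.} The output law satisfies
\[
 \boxed{q_K=p.}
\]
Moreover, given $C_t$, the revealed values have the law of $p^{\lambda_t}$ on $C_t$, where
\begin{equation}
 \lambda_t=\frac{(\alpha_t-\alpha_*)_+}{(1-\alpha_*)\,\alpha_t},\qquad 1\le t\le T.
 \label{eq:lambdat}
\end{equation}

\textup{(ii)} \emph{Stability.} We have $K^t_j\ge\mu_j/(2\Lambda)$ in every context, and $\Inf(K)\le350L$.

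\textup{(iii)} \emph{Calibration.} For an absolute constant $c$,
\begin{equation}
 \calC_p(K)\le c\,L^2\Lambda^{10}\,d\,
 \Bigl(\alpha_*^2+\sum_{t>t_0}\frac{h_t(h_t+\alpha_*)^2}{\alpha_{t-1}}\Bigr).
 \label{eq:cost}
\end{equation}
\end{theorem}

The condition on the schedule involves neither $d$ nor the graph of the target. In particular, the output negative log-likelihood $-\E_p\log q_K(X)$ has minimum equal to the entropy of $p$, and every global minimizer samples $p$ exactly.

\paragraph{Proof sketch.}
The first $t_0$ rounds draw from the marginals, which produces $p^0=\mu$. Each later round raises $\lambda$. If the coordinates of a round arrived one at a time, the right kernel would be $\mu_j[1+\gamma(\varphi_j^\lambda-1)]$ with $\gamma=1/(1-\alpha_*)$, evaluated on everything revealed so far. A parallel kernel sees only the state at the start of the round. We therefore replace the sequential kernel by its unique unbiased estimator based on that older state. The estimator depends on the kernels already used within the round, which gives a triangular differential equation. Its solution is exact but could be negative. We expand the estimator over forests and bound its differences of all orders by one scalar differential inequality, in which $d$ plays no role. Appendix~\ref{app:main} gives the complete proof.

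\begin{corollary}[Standard schedules]\label{cor:schedules}
An $L$-regular target is sampled exactly by each of the following schedules.
\begin{enumerate}
\item[(a)] A geometric schedule with $T=O(\kappa^{-1}\log(2/\kappa))$ rounds.
\item[(b)] The linear schedule $\alpha_t=t/T$, for every $T\ge4\kappa^{-2}$, with $\calC_p(K)=O_L(d\log T/T^2)$. If $\kappa=1$, every $T\ge2$ works.
\item[(c)] The quadratic schedule $\alpha_t=(t/T)^2$, for every $T\ge6\kappa^{-3/2}$, with $\calC_p(K)=O_L(d/T^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $t_0=1$, $\alpha_1=\kappa/(1+\kappa)$ and $\alpha_t=\min\{1,(1+\kappa)\alpha_{t-1}\}$. For (b), take $t_0=\lceil1/\kappa\rceil$. Assumption~\ref{as:schedule} holds when $T\ge t_0(1+1/\kappa)$, and the summand in \eqref{eq:cost} is $(1+t_0)^2/(T^2(t-1))$. For (c), take $t_0=\lceil3/\kappa\rceil$. Then $h_t/\alpha_{t-1}\le3/(t-1)\le\kappa$ for $t>t_0$, we have $\alpha_*\le\kappa/2$, and the summand is at most $8(2+t_0)^2t/T^4$.
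\end{proof}
In the local theory of \citet{retention}, restoring a pair interaction costs $(1-c_2)^2/c_2\ge1/T^2$ times its energy. Part (c) attains the same order in $T$ at finite coupling.

\section{Sequences and lattice fields}\label{sec:targets}
\subsection{Spatial mixing implies regularity}
Let $\dist$ be an integer-valued metric on $[d]$. Let $H=(H_j)$ be a finite-valued field whose law is a product of positive factors, each involving sites at mutual distance at most one. Given $H$, let the $X_j$ be independent, with the law of $X_j$ depending only on $H_j$. The choice $X=H$ is allowed.

A \emph{weight system} $\psi=(\psi_i)$ consists of nonnegative single-site functions, none identically zero. It tilts the law of $H$ by $\prod_i\psi_i(H_i)$. \emph{Pinning} a site means replacing its weight by the indicator of one value.

\begin{assumption}[Uniform spatial mixing]\label{as:mixing}
There are integers $\ell,\nu\ge1$ and a number $b>0$ such that:
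\begin{enumerate}
\item[(a)] Every ball of radius $\ell$ has at most $\nu$ sites.
\item[(b)] For every $j$ and every weight system, any two pinnings of the sphere $\{k:\dist(j,k)=\ell\}$ give laws of $H_j$ within $1/(4\nu)$ in $\ell^1$ distance.
\item[(c)] $\Prb(X_j=y\mid H_k,\,k\ne j)\ge b$ for all $j$ and $y\in\mathcal X_j$.
\end{enumerate}
\end{assumption}

\begin{proposition}[Regularity and locality]\label{prop:mixing}
Under Assumption~\ref{as:mixing}, the law of $X$ is $L$-regular with $L=8\nu^2/b$. If each kernel $K^t_j$ of Theorem~\ref{thm:main} is shown only the context within distance $w$ of $j$, the output is within total variation $350Ld\,e^{-w/(40\ell)}$ of $p$.
\end{proposition}
The proof is in Appendix~\ref{app:regular}.

\begin{corollary}[Markov and hidden Markov sequences]\label{cor:hmm}
For every $k\ge1$ and $b_0>0$ there is $T_0$ with the following property. Let $p$ be the law of $d$ symbols of an order-$k$ Markov chain, or of a hidden Markov model, with all initial, transition and emission probabilities at least $b_0$. The model need not be homogeneous. Then, for every $d$ and every $T\ge T_0$, the linear schedule with $T$ rounds samples $p$ exactly with suitable kernels.
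\end{corollary}
\begin{proof}
Use $\dist(i,j)=\lceil|i-j|/k\rceil$, so $\nu=2k\ell+1$. Fix a weight system, pin the sphere around $j$, and read blocks of $k$ sites from one side of the sphere towards $j$. The blocks form a Markov chain. Its transition from $y$ to $y'$ is proportional to $W(y,y')a(y')$, where $W\in[b_0^k,1]$ is a product of transition probabilities and $a\ge0$ does not depend on $y$. Each transition therefore dominates $b_0^k\,a/\sum a$, and two copies can be coupled with probability at least $b_0^k$ at each step. Changing the two sides in turn moves the law of $H_j$ by at most $4(1-b_0^k)^{\ell-1}$ in $\ell^1$. This is below $1/(4\nu)$ for large $\ell$. Condition (c) holds with $b=b_0^{k+1}$. Apply Proposition~\ref{prop:mixing} and Corollary~\ref{cor:schedules}(b).
\end{proof}

\subsection{A sharp threshold for the Ising model}
For a box $V\subset\mathbb Z^D$, $D\ge2$, let $p_V(x)\propto\exp(\beta\sum_{i\sim j}x_ix_j)$ on $\{-1,1\}^V$, with free boundary and $\beta>0$. Let $\beta_c$ be the critical inverse temperature.

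\begin{theorem}[Ising dichotomy]\label{thm:ising}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\beta<\beta_c$.
\item[(ii)] There are finite $T$ and $I$ such that, for every box $V$, some schedule with at most $T$ rounds and some kernels with $\Inf(K)\le I$ have $q_K=p_V$.
\end{enumerate}
\end{theorem}
\emph{Proof idea.} For $\beta<\beta_c$, boundary influence decays exponentially, uniformly in the external field, so Proposition~\ref{prop:mixing} applies. Conversely, bounded influence and boundedly many rounds force the magnetization to have variance $O(|V|)$, which fails for $\beta\ge\beta_c$. Appendix~\ref{app:ising} has the details.

\section{Two rounds, shared kernels and remasking}\label{sec:two}
\subsection{Two rounds at weak coupling}
\begin{proposition}[A dimension-free radius]\label{prop:weak}
Let
\[
 p(x)\propto\prod_j\psi_j(x_j)\prod_{j<k}\bigl(1+J_{jk}(x_j,x_k)\bigr),
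\]
with arbitrary finite alphabets and positive $\psi_j$. Suppose that $|J_{jk}|\le\eta_{jk}$ for a symmetric matrix $(\eta_{jk})$ with zero diagonal and row sums at most $\eta\in(0,1/80]$. Then $p$ is $40\eta$-regular. If $\eta\le2\cdot10^{-6}$, then two rounds with $\alpha_1=1/2$ and shared kernels sample $p$ exactly.
\end{proposition}
The proof is in Appendix~\ref{app:regular}. In this sampler a random half of the coordinates is drawn from a product law, and the other half is conditionally independent given the first. The mixture over halves is nevertheless the Gibbs law.

\begin{corollary}[Exact completion of inverse retention]\label{cor:local}
Fix the alphabets and a full-support product law $\mu^0$. Let $p_\epsilon/\mu^0=1+\epsilon f+O(\epsilon^2)$ be a twice continuously differentiable family, and let $f=\sum_Af_A$ be the orthogonal interaction decomposition. For small $\epsilon$, the two-round kernels with $\alpha_1=1/2$ are shared and exact, and their score is
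\[
 \partial_\epsilon\log K_j(x_j\mid x_C,C)\big|_{\epsilon=0}
 =\sum_{A\ni j,\ A\setminus j\subseteq C}\frac{f_A}{c_A}.
\]
Here $c_A$ is the retention, equal to $1$ for singletons and to $|A|2^{-|A|}$ otherwise.
\end{corollary}
The proof is in Appendix~\ref{app:local}. By the main theorem of \citet{retention}, this score has the least leading calibration cost among all scores with output divergence $o(\epsilon^2)$. Removing their $O(\epsilon^4)$ remainder therefore costs nothing at leading order.

\subsection{Further consequences}
\begin{corollary}[Predictors without time conditioning]\label{cor:shared}
In the setting of Corollary~\ref{cor:schedules}(b), there are shared kernels with
\[
 \KL(p\,\|\,q_K)\le2T\bigl(1+d\log(2\Lambda^2)\bigr)e^{-d/(2T^2)}.
\]
\end{corollary}
\begin{proof}
In context $C$, use $K^t$ for the $t$ that brings $\alpha_{t-1}$ closest to $|C|/d$. By Hoeffding's inequality, some round is misidentified with probability at most $2Te^{-d/(2T^2)}$, and this bounds $\TV(p,q_K)$. Also $p\le\Lambda^d\mu$ and $q_K\ge(2\Lambda)^{-d}\mu$. Finally, $p\log(p/q)\le(p-q)(1+\log(p/q))$ wherever $p>q$.
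\end{proof}

Updating many sites from stale values usually biases a Gibbs sampler \citep{desa}. A single round of our construction gives an unbiased parallel update.

\begin{corollary}[Exact parallel remasking]\label{cor:remask}
Let $p$ be $L$-regular and $0<\theta\le\kappa$. There are kernels for which the following step preserves $p$: mask each coordinate independently with probability $\theta/(1+\theta)$, then redraw all masked coordinates independently given the others.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:round}(a) below with $\bar\lambda=\gamma=1$ and $A=[d]$, and multiply by $\mu(x)(1+\theta)^{-d}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{What exactness explains.}
For regular targets and a large enough constant $T$, the error of parallel sampling comes entirely from using the true conditionals as the predictor. Each single schedule still loses dependence, but the mixture over schedules can restore all of it. The factor $\gamma=1/(1-\alpha_*)$ in the construction is a context gain. For the linear schedule with $t_0=1$ it equals $1/c_2$, the gain predicted by \citet{retention}. The noisy conditionals and the unbiased estimator supply the corrections that a scalar gain misses.

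\paragraph{Limitations and open problems.}
The theorems concern what the sampler can represent. We do not show that the kernels can be evaluated efficiently or that training finds them. The numerical constants are far too conservative for practical use. Hard constraints and batches of prescribed size are not covered. Beyond two rounds, exactness uses time conditioning, and for shared kernels we prove only an exponentially small error. The converse in Theorem~\ref{thm:ising} assumes bounded influence. It would be useful to know the least number of rounds as a function of the correlation length, and how many samples are needed to learn the correction.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For a set function with $F(\varnothing)=0$, let $\norm F_+$ be the least value of $\sum_iw_i$ over $w_i\ge0$ such that $|F(C)|\le\sum_{i\in C}w_i$ for all $C$. This is a norm, and telescoping gives $\norm F_+\le\sum_i\norm{\nabla_iF}$. The theorem follows from a statement about one round.

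\begin{proposition}[One exact round]\label{prop:round}
Let $p$ be $L$-regular, $0<\theta\le\kappa$, $1\le\gamma\le1+\kappa$ and $\bar\lambda\ge0$. Suppose that $\lambda(s)=(\bar\lambda+\gamma s)/(1+s)\le1$ on $[0,\theta]$. There is a kernel $K_j(x_j\mid x_C,C)=\mu_j(x_j)\rho_j(C)$ such that, for every $x$, with the convention $\rho_j(C)=\rho_j(C\setminus j)$:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{C\subseteq A}Z_{\bar\lambda}(C)\prod_{j\in A\setminus C}\theta\rho_j(C)=(1+\theta)^{|A|}Z_{\lambda(\theta)}(A)$ for all $A\subseteq[d]$;
\item[(b)] $\rho_j\ge1/(2\Lambda)$ and $I_1(\rho)\le700L$;
\item[(c)] $\norm{\rho_j-\varphi_j^1}_+\le c\,L\Lambda^4(\theta+\gamma-\bar\lambda)$, for an absolute constant $c$.
\end{enumerate}
\end{proposition}

\subsection{An exact signed solution}
Fix $x$ and write $Z=Z_{\bar\lambda}$. For a family $m=(m_j)$ of set functions, define the linear operators
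\[
 (\calA_mF)(A)=\sum_{C\subseteq A}Z(C)F(C)\prod_{j\in A\setminus C}m_j(C),
 \qquad \calD_mF=\calA_m^{-1}(F\cdot\calA_m1).
\]
The first is triangular with diagonal $Z>0$, so it is invertible. Clearly $\calD_m1=1$. The value $\calD_mF(A)$ involves $F$ and $Z$ only on subsets of $A$. It involves $m$ polynomially, and only through $m_i(C)$ with $C\subsetneq A$ and $i\in A\setminus C$.

Put $v^s_j=1+\gamma(\varphi_j^{\lambda(s)}-1)$, and define $m^s$ for $s\in[0,\theta]$ by
\begin{equation}
 m^0=0,\qquad \dot m^s_j(C)=(\calD_{m^s}v^s_j)(C\setminus j).
 \label{eq:ode}
\end{equation}
The right side uses $m$ only on strictly smaller sets. Successive integration therefore gives a unique solution, continuously differentiable on all of $[0,\theta]$. By the same induction, $m_j^s(C)$ depends on $x$ only through $x_{C\cup j}$. Set $\rho=m^\theta/\theta$.

\paragraph{Normalization.}
We have $\sum_{x_j}\mu_j(x_j)v_j^s=1$. On sets that omit $j$, the operator $\calD_{m^s}$ does not depend on $x_j$. Since it is linear and fixes constants, $\sum_{x_j}\mu_j(x_j)\dot m_j^s=1$. Hence $\sum_{x_j}\mu_j(x_j)\rho_j=1$.

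\paragraph{Proof of (a).}
Let $Q_s=\calA_{m^s}1$. The product rule and \eqref{eq:ode} give
\[
 \dot Q_s(A)=\sum_{j\in A}(\calA_{m^s}\dot m_j^s)(A\setminus j)
 =\sum_{j\in A}v_j^s(A\setminus j)\,Q_s(A\setminus j).
\]
By \eqref{eq:phi}, the function
\[
 (1+s)^{|A|}Z_{\lambda(s)}(A)=\E\prod_{i\in A}\bigl[1+s+(\bar\lambda+\gamma s)(\xi_i-1)\bigr]
\]
satisfies the same equation. Both functions equal $Z(A)$ at $s=0$. They agree by induction on $|A|$, and $s=\theta$ gives (a).

\subsection{Expansion of the estimator}
\begin{lemma}[Chain formula]\label{lem:chain}
With $S_k=C_k\setminus C_{k-1}$,
\begin{multline}
 (\calD_mF-F)(A)=\sum_{n\ge1}\ \sum_{C_0\subsetneq\dots\subsetneq C_n=A}
 \frac{Z(C_0)}{Z(A)}\,\nabla_{S_1}F(C_0)\prod_{i\in S_1}m_i(C_0)\\
 \times\prod_{k=2}^n\prod_{l\in S_k}\bigl[m_l(C_{k-2})-m_l(C_{k-1})\bigr].
 \label{eq:chain}
\end{multline}
\end{lemma}
\begin{proof}
For $C\subseteq C'$, let $w_{C,C'}(A)=\ind\{C'\subseteq A\}\prod_{l\in A\setminus C'}m_l(C)$, and write $w_C=w_{C,C}$. Then $\calA_mG=\sum_CZ(C)G(C)w_C$. For $A\supseteq C_0$, Newton's formula reads $F(A)=\sum_{S\subseteq A\setminus C_0}\nabla_SF(C_0)$. It gives
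\[
 F\,w_{C_0}=F(C_0)w_{C_0}+\sum_{C_1\supsetneq C_0}\nabla_{S_1}F(C_0)\prod_{i\in S_1}m_i(C_0)\ w_{C_0,C_1}.
\]
Writing $m_l(C)=m_l(C')+[m_l(C)-m_l(C')]$ and expanding the product gives
\[
 w_{C,C'}=w_{C'}+\sum_{C''\supsetneq C'}\ \prod_{l\in C''\setminus C'}\bigl[m_l(C)-m_l(C')\bigr]\ w_{C',C''}.
\]
Substitute the second identity repeatedly into the first. This terminates because the sets strictly increase. Multiply by $Z(C_0)$ and sum over $C_0$. The result expresses $F\cdot\calA_m1$ in the basis $(w_A)$, where the coefficient of $w_A$ is $Z(A)\calD_mF(A)$.
\end{proof}

\subsection{Majorants}
To a set function $F$ associate the multi-affine polynomial
\[
 F^\sharp(z)=\sum_{S\subseteq[d]}\norm{\nabla_SF}\prod_{i\in S}z_i .
\]
Write $\ll$ for coefficientwise inequality of power series with coefficients in $[0,\infty]$. A \emph{restriction} of $F$ fixes the membership of some sites in its argument.

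\begin{lemma}\label{lem:sharp}
We have $(F+G)^\sharp\ll F^\sharp+G^\sharp$, $(FG)^\sharp\ll F^\sharp G^\sharp$ and $(\nabla_iF)^\sharp=\partial_iF^\sharp$. Restriction does not increase $F^\sharp$. If $F\ge1/\Lambda$, then
\[
 (1/F)^\sharp\ll\frac{\Lambda}{1-\Lambda(F^\sharp-\norm F)}.
\]
\end{lemma}
\begin{proof}
The claims for sums, differences and restrictions are immediate. The product bound follows from the Leibniz rule
\begin{equation}
 \nabla_S(FG)(C)=\sum_{S'\sqcup S''=S}\nabla_{S'}F(C\setminus S'')\,\nabla_{S''}G(C\cup S').
 \label{eq:leibniz}
\end{equation}
For $G=1/F$ and $S\ne\varnothing$ the left side vanishes. Isolating the term $S'=\varnothing$ gives $G^\sharp\ll\Lambda+\Lambda(F^\sharp-\norm F)G^\sharp$. Induction on the degree proves the last claim.
\end{proof}

The next relation removes the dimension. For a family $G=(G_j)$ of nonnegative series in $z$ and a nonnegative series $P$ in one variable $r$, write $G\prec P$ if
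\[
 G_j(r,\dots,r)\ll P(r)\ \text{ for all }j,\qquad
 \sum_j(\partial_iG_j)(r,\dots,r)\ll P'(r)\ \text{ for all }i.
\]
For example, $(z_j)\prec r$. Every family of polynomials has a least majorant for $\prec$, which is a polynomial. For a family $(F_j^\sharp)$ it is $\sum_nI_n(F)r^n$.

\begin{lemma}\label{lem:calculus}
If $F\prec P$ and $G\prec Q$, then
\[
 (F_j+G_j)_j\prec P+Q,\quad (F_jG_j)_j\prec PQ,\quad
 \bigl(F_j(G_1,\dots,G_d)\bigr)_j\prec P\circ Q,\quad
 \Bigl(\sum_lG_l\,\partial_jF_l\Bigr)_j\prec QP'.
\]
\end{lemma}
\begin{proof}
Evaluate everything on the diagonal. In all four cases the first condition is immediate. The second follows from linearity for sums and from the product rule for products. For composition,
\[
 \sum_l\Bigl[\sum_j(\partial_lF_j)(G)\Bigr]\partial_iG_l\ll P'(Q)\,Q'.
\]
For the last family, $\sum_j\partial_j$ acts on the diagonal as $d/dr$. Hence
\[
 \sum_l\partial_iG_l\sum_j\partial_jF_l+\sum_lG_l\sum_j\partial_j\partial_iF_l\ll Q'P'+QP''.\qedhere
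\]
\end{proof}

Let $g_i(C)=Z(C\cup i)/Z(C\setminus i)=1-\bar\lambda+\bar\lambda\varphi_i^{\bar\lambda}(C)$, so that $g_i\ge1/\Lambda$. Put $u_i=(1+z_i)(1/g_i)^\sharp$. Regularity and the two lemmas give $u\prec U$ and $((v_j^s)^\sharp)\prec\Phi$, where
\[
 E(r)=\frac{Lr}{1-Lr},\qquad U(r)=\frac{(1+r)\Lambda}{1-\Lambda E(r)},\qquad \Phi(r)=2\Lambda+2E(r).
\]
Define $\tau_0=1$, $\tau_{k+1}(a)=\exp(a\tau_k(a))$ and $\tau=\tau_d$. By induction on $k$,
\begin{equation}
 \tau(a)\le2\quad\text{and}\quad\tau'(a)\le8\qquad(0\le a\le1/4).
 \label{eq:tau}
\end{equation}

\begin{lemma}[Forest bound]\label{lem:forest}
Suppose that $(m_j^\sharp)\prec N$, and put $Y=UN\tau(UN')$. There is a family $y\prec Y$ such that, for every $F$,
\[
 (\calD_mF-F)^\sharp(z)\ll F^\sharp(z+y(z))-F^\sharp(z).
\]
\end{lemma}
\begin{proof}
Index the terms of \eqref{eq:chain} by the disjoint nonempty sets $S_1,\dots,S_n$, with union $S$. Regard each term as a function of $A$, with $C_0=A\setminus S$. Its factors are as follows.
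\begin{itemize}
\item The indicator $\ind\{S\subseteq A\}$ has majorant $\prod_{i\in S}(1+z_i)$.
\item The ratio $Z(C_0)/Z(C_0\cup S)$ is a product of restrictions of $1/g_i$, one for each $i\in S$.
\item The factors $\nabla_{S_1}F(C_0)$ and $m_i(C_0)$ are restrictions of $\nabla_{S_1}F$ and $m_i$.
\item Each $m_l(C_{k-2})-m_l(C_{k-1})$ is a sum of restrictions of $-\nabla_im_l$, one for each $i\in S_{k-1}$.
\end{itemize}
By Lemma~\ref{lem:sharp}, the term is majorized by
\[
 \partial_{S_1}F^\sharp\ \prod_{i\in S_1}u_im_i^\sharp\ \prod_{k=2}^n\prod_{l\in S_k}\ \sum_{i\in S_{k-1}}u_l\,\partial_im_l^\sharp .
\]
Expanding the sums assigns each $l\in S_k$ a parent in $S_{k-1}$. The result is a forest with root set $S_1$, in which the edge from $i$ to a child $l$ has weight $u_l\partial_im_l^\sharp$. The forest determines its levels $S_1,\dots,S_n$, so it occurs once.

Drop the requirement that vertices in different subtrees be distinct. The total weight of trees with root $i$ and height at most $k$ is then majorized by $\sigma_i^{(k)}$, where
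\[
 \sigma_i^{(0)}=1,\qquad \sigma_i^{(k+1)}=\exp\Bigl(\sum_lu_l\,\sigma_l^{(k)}\,\partial_im_l^\sharp\Bigr).
\]
Lemma~\ref{lem:calculus} gives $\sigma^{(k)}\prec\tau_k(UN')$ by induction. Put $y_i=u_im_i^\sharp\sigma_i^{(d)}$, so that $y\prec Y$. The sum of all terms is majorized by $\sum_{S_1\ne\varnothing}\partial_{S_1}F^\sharp\prod_{i\in S_1}y_i$. This equals $F^\sharp(z+y)-F^\sharp(z)$ because $F^\sharp$ is multi-affine.
\end{proof}

\subsection{The dimension-free estimate}
Let $N(r,s)=\sum_nI_n(m^s)r^n$ and $Y=UN\tau(UN')$. Primes on $U,N,Y$ denote derivatives in $r$. The polynomial $N$ vanishes at $s=0$. Its coefficients are seminorms of a continuously differentiable curve, so they are Lipschitz in $s$, with $\partial_sI_n(m^s)\le I_n(\dot m^s)$ almost everywhere. By \eqref{eq:ode} and Lemmas~\ref{lem:calculus} and~\ref{lem:forest},
\begin{equation}
 \partial_sN\ll\Phi(r+Y),\qquad\text{and hence}\qquad
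 \partial_sN'\ll\Phi'(r+Y)\,(1+Y').
 \label{eq:pde}
\end{equation}
The term $Y'$ contains $N''$. We absorb it by evaluating at the shrinking radius
\[
 r(s)=\frac{2-s/\theta}{8\Lambda^2}.
\]

\begin{lemma}\label{lem:bootstrap}
For all $s\in[0,\theta]$,
\begin{equation}
 N(r(s),s)\le4\Lambda\theta,\qquad N'(r(s),s)\le700L\theta.
 \label{eq:boot}
\end{equation}
\end{lemma}
\begin{proof}
We have $\theta\le1$ and $\theta L\Lambda^3\le10^{-4}$. Since $\Lambda^4-1\le4L\Lambda^3$, also $\theta\Lambda^4\le2$. For $0\le r\le1/(4\Lambda^2)$ we have $Lr\le1/16$ and $\Lambda E(r)\le1/3$. It follows that $U\le2\Lambda$ and $U'\le5\Lambda^3$ on this interval.

Suppose that \eqref{eq:boot} holds at time $s$, and let $0\le r\le r(s)$. Then
\[
 UN'\le1400\Lambda L\theta\le1/4,\qquad U'N\le20\Lambda^4\theta.
\]
By \eqref{eq:tau},
\begin{equation}
 Y\le16\Lambda^2\theta,\qquad L(r+Y)\le1/4,\qquad \Phi(r+Y)\le3\Lambda,\qquad \Phi'(r+Y)\le4L.
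 \label{eq:Ybound}
\end{equation}
With $\tau$ and $\tau'$ evaluated at $UN'$, we also have
\begin{align}
 Y'&=(U'N+UN')\tau+(UN')(U'N)\tau'+U^2N\tau'N''\notag\\
 &\le80\Lambda^4\theta+2800\Lambda L\theta+128\Lambda^3\theta N''
 \ \le\ 161+128\Lambda^3\theta N''.
 \label{eq:Yprime}
\end{align}
Therefore \eqref{eq:pde} gives, for almost every such $s$,
\[
 \frac{d}{ds}N(r(s),s)\le3\Lambda,\qquad
 \frac{d}{ds}N'(r(s),s)\le648L+\Bigl(512L\Lambda^3\theta-\frac1{8\Lambda^2\theta}\Bigr)N''.
\]
The bracket is negative, because $4096L\Lambda^5\theta^2=4096(\theta L\Lambda)(\theta\Lambda^4)\le0.82$. So, for as long as \eqref{eq:boot} has held, its left sides are at most $3\Lambda\theta$ and $648L\theta$. These are strict improvements, and continuity extends \eqref{eq:boot} to all of $[0,\theta]$.
\end{proof}

\paragraph{Proof of (b).}
Lemma~\ref{lem:bootstrap} gives $I_1(\rho)=N'(0,\theta)/\theta\le700L$. Lemma~\ref{lem:forest} gives
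\begin{equation}
 (\dot m_j^s-v_j^s)^\sharp(r,\dots,r)\ll\Phi(r+Y)-\Phi(r).
 \label{eq:difference}
\end{equation}
Here we used that $(r+Y)^n-r^n$ has nonnegative coefficients for each $n$. Taking constant terms and using \eqref{eq:Ybound} gives $\norm{\dot m_j^s-v_j^s}\le64L\Lambda^2\theta$. Also $v_j^s=\varphi_j^{\lambda(s)}+(\gamma-1)(\varphi_j^{\lambda(s)}-1)\ge1/\Lambda-\kappa L$. Hence
\[
 \dot m_j^s\ge\frac1\Lambda-65\kappa L\Lambda^2\ge\frac1{2\Lambda}.
\]
Averaging over $s$ proves (b). In particular, $K$ is a probability kernel.

\paragraph{Proof of (c).}
The function $\rho_j-\varphi_j^1$ is the average over $s\in[0,\theta]$ of
\[
 (\dot m_j^s-v_j^s)+(\gamma-1)(\varphi_j^{\lambda(s)}-1)+(\varphi_j^{\lambda(s)}-\varphi_j^1).
\]
All three terms vanish on the empty set. The second has $\norm\cdot_+$ at most $(\gamma-1)L$.

For the first term, $N''(0,s)\le N'(r(s),s)/r(s)\le5600\Lambda^2L\theta$, so \eqref{eq:Yprime} gives $Y'(0)\le3000\Lambda^4\theta$. Since $\Phi''\le10L^2$ on $[0,Y(0)]$, the coefficient of $r$ in \eqref{eq:difference} yields
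\[
 \norm{\dot m_j^s-v_j^s}_+\le\Phi'(Y(0))(1+Y'(0))-\Phi'(0)
 \le10L^2Y(0)+4LY'(0)=O(L\Lambda^4\theta).
\]

For the third term, put $\zeta_i=1-\lambda+\lambda\xi_i$, so that $\partial_\lambda\zeta_i=(\zeta_i-1)/\lambda$. Differentiating the quotient in \eqref{eq:phi} gives, for $j\notin C$,
\[
 \partial_\lambda\varphi_j^\lambda(C)=\frac1\lambda\sum_{i\in C}\frac{Z_\lambda(C\setminus i)}{Z_\lambda(C)}\,\nabla_i\varphi_j^\lambda(C).
\]
Thus $\norm{\partial_\lambda\varphi_j^\lambda}_+\le\Lambda L/\lambda$. Integrate this when $\lambda\ge1/2$, and use $\norm{\varphi_j^\lambda-\varphi_j^1}_+\le2L$ otherwise. In both cases $\norm{\varphi_j^\lambda-\varphi_j^1}_+\le4\Lambda L(1-\lambda)$. Since $\lambda(s)\ge\bar\lambda$, the three bounds prove (c). This completes the proof of Proposition~\ref{prop:round}.\qed

\subsection{Joining the rounds}
For $t\le t_0$, take $K^t_j=\mu_j$. For $t>t_0$, use Proposition~\ref{prop:round} with
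\[
 \theta=h_t/\alpha_{t-1},\qquad \gamma=1/(1-\alpha_*),\qquad \bar\lambda=\lambda_{t-1}.
\]
Assumption~\ref{as:schedule} gives $\theta\le\kappa$ and $\gamma\le1+\kappa$. The function $\lambda(s)$ is the right side of \eqref{eq:lambdat} with $(1+s)\alpha_{t-1}$ in place of $\alpha_t$. Hence $\lambda(s)\le1$ and $\lambda(\theta)=\lambda_t$.

\paragraph{Exactness.}
Let $\widehat X$ be the generated vector. We claim that
\begin{equation}
 \Prb(C_t=A,\ \widehat X_A=x_A)=\alpha_t^{|A|}(1-\alpha_t)^{d-|A|}\mu(x_A)Z_{\lambda_t}(A).
 \label{eq:state}
\end{equation}
This holds for $t\le t_0$, where $Z_{\lambda_t}=Z_0=1$. Given the history before round $t$, each masked coordinate is revealed independently with probability $h_t/(1-\alpha_{t-1})$. If \eqref{eq:state} holds at $t-1$, its left side at $t$ is therefore
\[
 (1-\alpha_t)^{d-|A|}\mu(x_A)\sum_{C\subseteq A}\alpha_{t-1}^{|C|}\,h_t^{|A\setminus C|}\,Z_{\lambda_{t-1}}(C)\prod_{j\in A\setminus C}\rho_j(C).
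\]
By part (a), the sum equals $\alpha_t^{|A|}Z_{\lambda_t}(A)$. This proves \eqref{eq:state}, and $\alpha_T=\lambda_T=1$ gives (i).

\paragraph{Stability.}
The lower bound in (ii) is part (b). Fix $C$, $i\notin C$ and $x_{C\cup i}$, and draw the other coordinates of $x$ from $\mu$. The sum defining $\Inf(K)$ equals $\frac12\E\sum_{j\notin C\cup i}|\nabla_i\rho_j(C)|$, which is at most $350L$.

\paragraph{Calibration.}
Bound KL by the chi-square divergence, and use $\varphi_j^1\rho_j\ge1/(2\Lambda^2)$. The expected divergence for coordinate $j$ in round $t$ is then at most $2\Lambda^2\,\E_{x\sim p}\E_C(\rho_j(C)-\varphi_j^1(C))^2$. For nonnegative $w_i$,
\[
 \E_C\Bigl(\sum_{i\in C}w_i\Bigr)^2\le\alpha_{t-1}\Bigl(\sum_iw_i\Bigr)^2.
\]
The expected divergence is thus at most $2\Lambda^2\alpha_{t-1}\max_x\norm{\rho_j-\varphi_j^1}_+^2$. For $t\le t_0$ we have $\rho_j=1$, and the norm is at most $L$. For $t>t_0$, use part (c) together with $\gamma-1\le2\alpha_*$ and $1-\lambda_{t-1}\le\alpha_*/\alpha_{t-1}$. The norm is then $O(L\Lambda^4(h_t+\alpha_*)/\alpha_{t-1})$. Multiplying by $h_t$ and summing over $j$ and $t$ gives \eqref{eq:cost}.\qed

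\section{Regularity of the examples}\label{app:regular}
Given two weight systems $\psi^0,\psi^1$, let $\pi_j(C)$ be the law of $H_j$ when sites in $C$ carry $\psi^1$ and the other sites carry $\psi^0$. Define
\[
 \omega_j(S)=\sup_{\psi^0,\psi^1}\max_C\norm{\nabla_S\pi_j(C)}_1,\qquad
 \Omega_j(z)=\sum_S\omega_j(S)\prod_{i\in S}z_i.
\]
Then $\omega_j(\varnothing)=1$ and $\omega_j(S)\le2^{|S|}$.

\subsection{Proof of Proposition~\ref{prop:mixing}}
\paragraph{Recursion over the sphere.}
Put $\delta=1/(4\nu)$, and let $B_j$ be the ball of radius $\ell$ around $j$. Let $Q(y\mid C)$ be the probability of a configuration $y$ on its sphere. Let $M_y(C)$ be the law of $H_j$ with the sphere pinned to $y$. For any fixed $y_0$,
\[
 \pi_j(C)=M_{y_0}(C)+\sum_yQ(y\mid C)\bigl[M_y(C)-M_{y_0}(C)\bigr].
\]
By the Markov property, $\nabla_SM_y=0$ unless $S\subseteq B_j$. For $S\subseteq B_j$,
\[
 \norm{\nabla_SM_{y_0}(C)}_1\le2^{|S|},\qquad \norm{\nabla_S(M_y-M_{y_0})(C)}_1\le\delta\,2^{|S|}.
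\]

Order the sphere and write $Q(y\mid C)$ as a product of successive conditionals. The factor for site $k$ is $\pi_k(C)(y_k)$ for weight systems in which the earlier sites are pinned. This identity also holds when an earlier factor vanishes. Apply \eqref{eq:leibniz} to the product, and note that the sets at which the factors are evaluated do not depend on $y$. Summing over $y$ from the last site to the first shows that $\sum_y|\nabla_SQ(y\mid C)|$ is at most the coefficient of $\prod_{i\in S}z_i$ in $\prod_{k\in B_j}\Omega_k$. One more use of \eqref{eq:leibniz} gives, for the nonconstant terms,
\begin{equation}
 \Omega_j-1\ll\prod_{i\in B_j}(1+2z_i)\Bigl(1+\delta\prod_{k\in B_j}\Omega_k\Bigr)-1-\delta .
 \label{eq:sphere}
\end{equation}

\paragraph{Solving the recursion.}
Let $P$ be the least majorant of $(\Omega_j-1)$, so $P(0)=0$. Each site lies in at most $\nu$ balls, so $(\prod_{i\in B_j}(1+z_i))_j\prec(1+r)^\nu$. Lemma~\ref{lem:calculus} turns \eqref{eq:sphere} into
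\[
 P\ll\bigl((1+2r)^\nu-1\bigr)\bigl(1+\delta(1+P)^\nu\bigr)+\delta\bigl((1+P)^\nu-1\bigr).
\]
If $r\le1/(8\nu^2)$ and $P(r)\le1/\nu$, the right side is at most
\begin{equation}
 \frac{(e^{1/4}-1)(1+e/4)+(e-1)/4}{\nu}<\frac{0.91}{\nu}.
 \label{eq:slack}
\end{equation}
By continuity, $P(1/(8\nu^2))\le1/\nu$. The coefficient of $r^n$ in $P$ is therefore at most $(8\nu^2)^n$.

Now fix $x$, $\lambda$ and $j$. Take $\psi^0=1$, $\psi^1_j=1$ and $\psi_i^1(H_i)=1-\lambda+\lambda\E[\xi_i\mid H_i]$ for $i\ne j$. Then $\varphi_j^\lambda(C)$ is the mean of $\E[\xi_j\mid H_j]\in[0,1/b]$ under $\pi_j(C)$. Hence $\norm{\nabla_S\varphi_j^\lambda}\le\omega_j(S)/b$, and $I_n(\varphi^\lambda)\le(8\nu^2/b)^n$ for $n\ge1$. Condition (c) gives $\varphi_j^\lambda\ge b\ge1/\Lambda$. This proves regularity.

\paragraph{Locality.}
In every majorant attached to a site $j$, multiply the coefficient of $S$ by
\[
 \exp\bigl(\operatorname{diam}(S\cup j)/(40\ell)\bigr),
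\]
and weight the seminorms $I_n$ in the same way. The diameter of a connected union of sets is at most the sum of their diameters. We check the three steps at which a difference was bounded by products of differences.

In the reciprocal bound for $g_i$, all sets contain $i$, so the bound persists. In Lemma~\ref{lem:forest} with $F=v_j^s$, the set of the factor $F$ contains $j$ and all roots. The set of an edge factor contains both endpoints, and the set of every other factor contains its own vertex. The union is connected, so this bound persists too. In \eqref{eq:sphere} all sets meet $B_j$, whose diameter is at most $2\ell$. Its right side therefore gains a factor $e^{1/20}$, which \eqref{eq:slack} absorbs because $0.91e^{1/20}<1$.

Lemmas~\ref{lem:calculus} and~\ref{lem:bootstrap} use only these majorant inequalities. They now give
\[
 \sum_ie^{\dist(i,j)/(40\ell)}\norm{\nabla_i\rho_j}\le700L.
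\]
Hiding the context beyond distance $w$ thus changes each kernel by at most $350Le^{-w/(40\ell)}$ in total variation. Coupling the $d$ draws proves the second claim.\qed

\subsection{Proof of Proposition~\ref{prop:weak}}
Here $H=X$, and we absorb the functions $\psi_j$ into the weight systems. Let the supremum defining $\omega_j$ also range over all couplings with $|J_{kl}|\le\eta_{kl}$. Write $J_{kj}(y',y)=J_{jk}(y,y')$.

First suppose that the weight at $j$ does not depend on $C$, and normalize it to a probability vector $\psi_j$. Then
\[
 \pi_j(C)(y)=\psi_j(y)\bigl(1+a_y(C)\bigr),\qquad
 1+a_y=\frac{W_y}{\sum_{y'}\psi_j(y')W_{y'}},
\]
where $W_y(C)$ is the mean of $\prod_{k\ne j}(1+J_{jk}(y,X_k))$ in the model with the couplings of $j$ removed. Absorb these factors into the site weights one at a time. This gives
\[
 W_y(C)=\prod_{k\ne j}\bigl(1+\langle\pi_k'(C),J_{jk}(y,\cdot)\rangle\bigr),
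\]
where each $\pi'_k$ is a marginal of an admissible model. Hence
\[
 (W_y-1)^\sharp\ll G_j:=\exp\Bigl(\sum_k\eta_{jk}\Omega_k\Bigr)-1.
\]
Since $G_j(0)<1$, expanding the denominator in a geometric series gives $a_y^\sharp\ll2G_j/(1-G_j)$. Letting the weight at $j$ depend on $C$ costs at most a factor $1+2z_j$. Therefore
\[
 \Omega_j\ll(1+2z_j)\,\frac{1+G_j}{1-G_j}.
\]

Let $P$ be the least majorant of $\Omega$, so $P(0)=1$. Symmetry gives $(\sum_k\eta_{jk}z_k)_j\prec\eta r$. By Lemma~\ref{lem:calculus}, $G\prec e^{\eta P}-1$ and
\[
 P\ll(1+2r)\,\frac{e^{\eta P}}{2-e^{\eta P}}.
\]
Put $L=40\eta\le1/2$ and $R=1/L$. If $r\le R$ and $P(r)\le6R$, then $\eta P\le0.15$ and the right side is at most $4.2R$. By continuity, $P(R)\le6R$. The majorant of $2G_j/(1-G_j)$ is then at most $0.4$ at $r=R$.

With the noisy observation weights used above, $\varphi_j^\lambda=(1+a_{x_j})/(1+a_{x_j}(\varnothing))$, and the denominator is at least $0.6$. Thus $I_n(\varphi^\lambda)\le\frac23L^n$ for $n\ge1$, and $\varphi_j^\lambda\ge1-\frac23L\ge1/(1+L)$.

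For $\eta\le2\cdot10^{-6}$ we have $\kappa=1$, so Corollary~\ref{cor:schedules}(b) applies with $T=2$. Equation~\eqref{eq:ode} gives $\rho_j(\varnothing)=1$. The two rounds therefore use the same kernel in the empty context, the only context they have in common.\qed

\section{Proof of Theorem~\ref{thm:ising}}\label{app:ising}
\paragraph{The range $\beta<\beta_c$.}
We use two published facts. In a finite ferromagnetic Ising model with fields in $[-\infty,\infty]$, the difference between the means of a spin under plus and minus boundary conditions is largest at zero field \citep[Theorem~1.1]{dss}. At zero field and $\beta<\beta_c$, this difference at the center of a box of radius $\ell$ is at most $C_1e^{-C_2\ell}$, with $C_2>0$ (\citealp{abf}; see \citealp[Corollary~1.6]{dss}).

Use the $\ell^\infty$ metric. A weight system is an external field with values in $[-\infty,\infty]$. By monotonicity, the extreme pinnings of a sphere are all plus and all minus. By Griffiths' inequalities, cutting the ball by the free boundary of $V$ only lowers the zero-field difference. The two facts give Assumption~\ref{as:mixing}(b) with $\nu=(2\ell+1)^D$ once $\ell$ is large, uniformly in $V$. Condition (c) holds with $b=1/(1+e^{4D\beta})$. Proposition~\ref{prop:mixing} and Theorem~\ref{thm:main} prove (ii).

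\paragraph{The range $\beta\ge\beta_c$.}
Consider any sampler with $T$ rounds and $\Inf(K)\le I$, and let $d=|V|$. View its states as vectors in $\{-1,1,\text{mask}\}^d$. If two states differ at one site, their successors can be coupled at expected Hamming distance at most $1+2I$. So the conditional mean of $\sum_j\widehat X_j$, given the state after round $t$, changes by at most $2(1+2I)^{T-t}$ when one site changes.

Given the state before round $t$, the coordinates of the next state are independent. The Efron--Stein inequality bounds the variance of the $t$-th martingale increment by $d(1+2I)^{2(T-t)}$. Hence
\begin{equation}
 \operatorname{Var}\sum_j\widehat X_j\le d\,T(1+2I)^{2T}.
 \label{eq:variance}
\end{equation}

Let $V_n=[-n,n]^D\cap\mathbb Z^D$. For every fixed $k$, Griffiths' inequalities give
\[
 \liminf_{n\to\infty}\frac1{|V_n|}\operatorname{Var}_{p_{V_n}}\sum_jX_j\ \ge\ \sum_{j\in V_k}\E_{p_{V_k}}[X_0X_j].
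\]
As $k\to\infty$, the right side increases to the sum of the free two-point function over $\mathbb Z^D$. This sum is infinite at $\beta_c$ \citep{simon,abf}, and hence for all $\beta\ge\beta_c$. That contradicts \eqref{eq:variance}, so (ii) fails.\qed

\section{Proof of Corollary~\ref{cor:local}}\label{app:local}
The marginals of $p_\epsilon$ are $\mu_j=\mu_j^0(1+\epsilon f_{\{j\}}+O(\epsilon^2))$. Expanding \eqref{eq:phi} gives, uniformly in $\lambda$,
\[
 \varphi_j^\lambda(C)=1+\epsilon\sum_{A\ni j,\ |A|\ge2}\lambda^{|A|-1}f_A(x)\,\ind\{A\setminus j\subseteq C\}+O(\epsilon^2).
\]
Thus $I_n(\varphi^\lambda)=O(|\epsilon|)$ for $1\le n<d$, and $I_n(\varphi^\lambda)=0$ for $n\ge d$. So $p_\epsilon$ is $L$-regular with $L\to0$. For small $\epsilon$ we have $\kappa=1$, and the two-round kernels are exact. They are shared because $\rho_j(\varnothing)=1$.

In the second round, $\theta=1$, $\gamma=2$, $\bar\lambda=0$ and $(1+s)\lambda(s)=2s$. The triangular system \eqref{eq:ode} depends differentiably on $\epsilon$. At $\epsilon=0$ we have $Z=1$ and $m^s=s$, so
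\[
 \calA_{m^s}\ind\{S\subseteq\cdot\}(A)=(1+s)^{|A|-|S|}\ind\{S\subseteq A\}.
\]
Hence $\calD_{m^s}$ multiplies $\ind\{S\subseteq\cdot\}$ by $(1+s)^{|S|}$. Since $\calD_m1=1$ for every $m$, the variation of $\calD_m$ does not contribute at first order. For $k=|A|\ge2$, the coefficient of $\epsilon f_A\ind\{A\setminus j\subseteq C\}$ in $\rho_j(C)$ is therefore
\[
 \int_0^12(2s)^{k-1}\,ds=\frac{2^k}{k}=\frac1{c_A}.
\]
The factor $\mu_j$ supplies the singleton term.\qed

\end{document}
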